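# Bayesian Rule Lists Mix in Time Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Bayesian Rule Lists (SBRL) makes each step of a Markov chain over rule lists cheap. We ask how many steps the chain needs as the dataset grows. For Bayesian decision trees, this number can be exponential in the sample size $n$. For rule lists, we prove that it stays bounded. If the labels come from a rule list whose probabilities are drawn from the prior, the expected mixing time is at most $e^{O(M\log M)}$, where $M$ is the number of pre-mined antecedents. This holds for every $n$, with no assumption on the features.

The dependence on $M$ turns on a small difference between two published samplers. The original Bayesian Rule Lists sampler relocates one rule, whereas SBRL swaps two. Under a pairwise overlap condition, relocation finds the true rules in polynomially many steps from every start. Under the same condition, swapping can need $e^{\Omega(M)}$ steps. Finally, for a true list with $m$ rules and fixed probabilities, the worst-case growth of the mixing time is exactly $n^{(m-1)/2}$.

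## 1. Introduction

This paper aims to determine whether the search in Bayesian rule lists becomes harder when more data are collected. Yang, Rudin, and Seltzer (2016) reduced the cost of one iteration by two orders of magnitude, and ran their benchmarks with a fixed budget of iterations. A fixed budget makes sense only if larger datasets do not need longer runs. There is reason for doubt, because more data deepen every local optimum of the posterior. Samplers for Bayesian trees are known to slow down in this way (Ronen et al., 2022; Tan et al., 2024).

We show that rule lists behave differently. The analysis has three ingredients.

(i) A **path to the true list**. From any list, raise the true rules to the top one at a time, then delete the other rules from the bottom. Each step collects into one cell observations that share a true probability.

(ii) An **exact identity**. The Bayes factor between the start of this path and any later list on it has expectation one under the prior. No asymptotics are involved, and $n$ drops out.

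(iii) A **trap made of memorized noise**. Among exponentially many lists, some fit many noisy labels by chance. One relocation can gain enough likelihood to leave such a list, even when every exit by swapping is costly.

Table 1 summarizes the results.

| Setting | Swap chain (SBRL) | Relocation chain (BRL) |
|---|---|---|
| Expected mixing time, any features, any $n$ | at most $e^{O(M\log M)}$ | at most $e^{O(M\log M)}$ |
| The same, worst-case features | at least $e^{\Omega(M)}$ | at least $e^{\Omega(M)}$ |
| Time to find the true rules, with overlap | can be $e^{\Omega(M)}$ | polynomial |
| Mixing time, worst fixed probabilities | order $n^{(m-1)/2}$ | order $n^{(m-1)/2}$ |

*Table 1: Numbers of steps from the worst starting list.*

## 2. Review of Bayesian Rule Lists

We use the model of Letham et al. (2015). There are $n$ observations with labels $y_i\in\{0,1\}$. We identify an antecedent with the subset of $[n]$ that satisfies it. The **design** is a family $\mathcal A$ of $M\ge2$ antecedents.

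A rule list $d$ is a sequence of distinct antecedents, possibly empty. The set $\Omega$ of lists has size at most $e\,M!$. An observation is **captured** by the first rule that it satisfies, or by the default rule if there is none. The set captured by a rule, including the default, is its **cell**.

Each cell has a label probability with a uniform prior. A set $A$ of $s$ observations, $k$ of them positive, therefore has marginal likelihood
$$\beta(A)=\frac{k!\,(s-k)!}{(s+1)!}.$$
For $W\subseteq[n]$, write
$$L_d(W)=\prod_{\text{cells }A\text{ of }d}\beta(A\cap W),\qquad L(d)=L_d([n]).$$
As a function of the labels, $L(d)$ is a probability mass function, and $L_d(W)$ is its marginal on $W$.

A list of length $\ell$ has prior probability
$$p(d)\propto\frac{\lambda^\ell}{\ell!}\cdot\frac{(M-\ell)!}{M!}.$$
This is the SBRL prior when all antecedents have the same cardinality. We take $1\le\lambda\le M$ unless stated otherwise. The posterior is $\pi(d)\propto p(d)L(d)$.

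Throughout, the labels come from a true list $d^*=(a_1,\dots,a_m)$ with $m\ge1$. Put
$$U_j=[n]\setminus(a_1\cup\dots\cup a_j),\qquad C_j=a_j\cap U_{j-1},\qquad C_0=U_m.$$
Given $\theta=(\theta_0,\dots,\theta_m)$, the labels are independent, and those in $C_j$ are Bernoulli$(\theta_j)$.

## 3. Moves and Paths

### 3.1 The Two Chains

Each chain stays put with probability $1/2$. Otherwise it chooses one of three move types uniformly, and proposes a uniformly random move of that type if one exists. Both chains can **add** a rule at any position and **remove** any rule. They differ in the third type.

- The **swap chain** exchanges the positions of any two rules, as in Yang et al. (2016).
- The **relocation chain** moves one rule to any other position, as in Letham et al. (2015).

Every available move is proposed with probability at least $1/(6M^2)$. A proposal $d\to d'$ from a list of length $\ell$ is accepted with the Metropolis–Hastings probability $\min\{1,\rho L(d')/L(d)\}$. Here $\rho=\lambda/(\ell+1)$ for an addition, $\rho=\ell/\lambda$ for a removal, and $\rho=1$ otherwise.

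Let $P$ be the transition matrix and $Q(d,d')=\pi(d)P(d,d')$. The mixing time $t_{\rm mix}$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every start. It depends on the labels, so it is a random variable.

### 3.2 A Path to the True List

For each list $d$, define a path $\Gamma(d)$ from $d$ to $d^*$.

1. **Stage $j$, for $j=1,\dots,m$.** If $a_j$ is absent, add it at position $j$. Otherwise exchange it with its predecessor until it reaches position $j$.
2. **Final stage.** Remove the last rule until only $d^*$ remains.

Exchanging adjacent rules is both a swap and a relocation, so both chains can follow this path.

## 4. Bounds on the Number of Steps

We state four theorems. Their proofs are in the appendices.

### 4.1 A Bound That Is Free of the Sample Size

**Theorem 1.** *Let $\theta_0,\dots,\theta_m$ be independent and uniform on $[0,1]$. For every $n$, every design and every true list, both chains satisfy*
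$$\mathbb E\,t_{\rm mix}\le 600\,(m+1)\,M^{2m+3}\,M!.$$

Antecedents may be duplicated or logically dependent, cells may be tiny, and the posterior need not concentrate. The same proof works for any positive prior on $\Omega$, including the SBRL prior with mixed cardinalities. The constant changes, but it still depends only on $M$ and that prior.

### 4.2 A Polynomial Bound for Relocation

For a polynomial bound, we ask that each competing antecedent contain observations both from the next true cell and from later cells.

**Definition 1.** Consider all pairs $(j,b)$ with $1\le j\le m$, where $b$ is either $[n]$ or an antecedent other than $a_1,\dots,a_j$. The design has **overlap** $\gamma$ if every such pair satisfies
$$|b\cap C_j|\ge\gamma n\quad\text{and}\quad|b\cap U_j|\ge\gamma n.$$
Let $\mu_{j,b}$ be the average true label probability on $b\cap U_j$. The **margin** is $\Delta=\min_{j,b}|\theta_j-\mu_{j,b}|$.

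The prior supplies the margin. There are at most $mM$ pairs, and $\mu_{j,b}$ does not involve $\theta_j$. A union bound therefore gives $\Delta\ge\delta/(2mM)$ with prior probability at least $1-\delta$.

**Theorem 2.** *There are absolute constants $c,c_1$ with the following property. Fix $\theta$ and $0<\delta\le1/4$. Suppose that the overlap and margin satisfy*
$$n\gamma\Delta^2\ge cM\log(nM/\delta).$$
*Then, with probability at least $1-\delta$ over the labels, the relocation chain has both of the following properties.*

*(a) From every start, and at every time*
$$t\ge cM^2\left(\frac1{\gamma\Delta^2}+\log\frac1\delta\right),$$
*its list begins with $a_1,\dots,a_m$ with probability at least $1-\delta$.*

*(b) If we use the stronger penalty $\lambda=(nM/\delta)^{-3c_1M}$, then $d^*$ is the maximum a posteriori list and*
$$t_{\rm mix}\le cM^2\left(M+\frac1{\gamma\Delta^2}+\log\frac1\delta\right).$$

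When $\theta$ is drawn from the prior, the required sample size and number of steps are thus polynomial in $M$, $1/\gamma$ and $1/\delta$. In part (a), any further rules only subdivide the true default cell.

**Demonstration 1.** Let $\mathcal A$ consist of itemsets of size $k$, and let the true rules use disjoint items. Suppose that every pattern on at most $(m+1)k$ binary features has frequency at least $\gamma$. Turning on the items of $b$ and $a_j$, and turning off the remaining items of the true rules, gives observations in $b\cap C_j$. Turning on only the items of $b$ gives observations in $b\cap U_j$. So the design has overlap $\gamma$, whatever other dependence the features have.

### 4.3 Exponential Lower Bounds

Theorem 2 fails if we replace relocation by swapping. It also fails if we drop overlap.

**Theorem 3.** *Fix $\lambda\ge1$. Let $m=2$, with $\theta_0,\,1-\theta_2\in[0.001,0.002]$ and $\theta_1\in[0.55,0.6]$. For every large $K$ and every $N\ge K^3$, there are two designs with $M=2K+4$ and $n=\Theta(KN)$. With probability $1-o(1)$ over the labels as $K\to\infty$, uniformly in $N$ and $\theta$, they have these properties.*

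*(a) The first design has overlap $1/M$ and margin at least $0.04$. The swap chain has $t_{\rm mix}\ge1.02^K$. From some start, with probability $1-o(1)$, it visits no list beginning with $a_1$ during its first $1.02^K$ steps.*

*(b) On the second design, the same two lower bounds hold for the relocation chain.*

On the first design, Theorem 2 shows that relocation needs only $O(M^3)$ steps. The two published move sets are therefore exponentially far apart on the same posterior. The stated range of $\theta$ has positive prior probability, so Theorem 1 is also tight up to the factor $\log M$ in its exponent.

### 4.4 Fixed Probabilities

The prior on $\theta$ rules out exact ties. Ties do slow the chains, and we can determine by how much.

**Theorem 4.** *Fix a distribution on a finite feature space, a family of antecedents, a true list, and $\theta\in(0,1)^{m+1}$. Draw the observations independently. As $n\to\infty$, both chains satisfy*
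$$t_{\rm mix}=O_P\big(n^{(m-1)/2}\big).$$
*For every $m\ge2$, there is an example in which both chains attain this order.*

**Demonstration 2.** The example is an $m\times m$ grid with one label probability, together with one extra point with another. The antecedents are the rows and the columns. Either family describes the truth with $m$ rules. Passing from one description to the other without losing accuracy requires $m-1$ extra cells, and each costs a factor $\sqrt n$.

This example also shows a cost of limiting the list length. A limit of $2m-2$ keeps both shortest descriptions, yet makes the mixing time exponential in $n$ (Appendix D).

## 5. Related Works and Discussion

Letham et al. (2015) assess convergence empirically. Yang et al. (2016) bound the length and the possible prefixes of an optimal list. Angelino et al. (2018) certify optimal lists for misclassification loss by branch and bound. We know of no earlier mixing-time analysis for rule lists.

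The closest results concern trees. Ronen et al. (2022) and Kim and Ročková (2023) prove exponential lower bounds for Bayesian CART with grow and prune moves. Kim and Ročková also give polynomial upper bounds for one-dimensional dyadic trees. Tan et al. (2024) show that hitting times for a version of the BART sampler grow with $n$. For additive models, they obtain asymptotic bounds that are constant in $n$ by using more trees or more global moves. Theorem 1 uses the existing local moves, and holds uniformly over all sample sizes and designs.

Our path follows the order in which Rivest's (1987) algorithm peels off rules. Its steps split and merge cells, as Yang et al. (2016) do with hypothetical perfect rules in proving their prefix bound. Path methods for mixing go back to Diaconis and Stroock (1991) and Sinclair (1992). Yang, Wainwright, and Jordan (2016) applied them to variable selection, using a strong complexity penalty as we do in Theorem 2(b).

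A likelihood ratio has expectation one when the data come from the model in its denominator. The new point in Lemma 1 is that this remains true along the whole path, although the denominator is generally not the true model. The cell counting in Theorem 4 is the usual BIC heuristic made exact, and follows the approach of Tan et al. (2024).

Chang and Kim (2025) found an advantage of relocation over transposition in hill climbing for directed acyclic graphs. For rule lists, both move sets contain the same loss-nonincreasing paths to the truth. The separation in Theorem 3 comes from noise in the labels.

Our results have three limits. They assume that the labels come from a rule list over $\mathcal A$. The lower bounds concern the worst starting list, and do not show that random restarts fail. For the usual range of $\lambda$, Theorem 2 guarantees recovery of the true rules, but not mixing of the rules below them.

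## Conclusion

When the Bayesian rule list model is correct, additional data cannot slow its sampler beyond a bound that depends only on the number of antecedents. That bound can be exponential for SBRL's moves on problems that relocation solves in polynomial time. A relocation can be evaluated as one removal followed by one insertion, so SBRL's bit-vector operations already support it. Our results give a reason to restore that move.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $\theta$ be drawn from the prior. For every $d$ and every $d'$ on $\Gamma(d)$,*
$$\mathbb E\,[L(d)/L(d')]=1.$$

**Proof.** The case $d'=d$ is trivial. Otherwise define sets $D\subseteq C\subseteq W$ as follows.

- If $d'$ is produced in stage $j$, let $W=U_{j-1}$ and $C=C_j$, and let $D$ be the cell of $a_j$ in $d'$.
- If $d'$ is produced in the final stage, let $W=C=C_0$, and let $D$ be the default cell of $d'$.

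Outside $W$, the cells of $d'$ are those of $d^*$. An observation in $W\setminus D$ is captured in $d'$ by the default or by a rule that has not been raised. Every rule preceding that rule in $d$ also precedes it in $d'$. The same rule therefore captures the observation in $d$, and
$$L(d')=L_{d^*}([n]\setminus W)\,\beta(D)\,L_d(W\setminus D).$$

Moreover, **no cell of $d$ meets both $D$ and $C\setminus D$**. Indeed, each observation in $C\setminus D$ is captured, in both lists, by a rule that precedes the rule capturing $D$ in $d'$. No observation in $D$ satisfies such a rule.

The labels have mass function $L(d^*)$, so
$$\mathbb E\frac{L(d)}{L(d')}=\sum_y L_{d^*}(W\setminus C)\,\frac{\beta(C)}{\beta(D)}\,\frac{L(d)}{L_d(W\setminus D)}.$$
We carry out the sum in four steps.

1. Sum over the labels outside $W$. The last fraction becomes $L_d(W)/L_d(W\setminus D)$, the conditional mass function of $y_D$ given $y_{W\setminus D}$ under $d$. By the statement in bold, it does not depend on $y_{C\setminus D}$.
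2. Sum over $y_{C\setminus D}$. This turns $\beta(C)$ into $\beta(D)$, so the middle fraction becomes one.
3. Sum over $y_D$. The conditional mass function sums to one.
4. Sum over $y_{W\setminus C}$. The first factor sums to one. $\square$

The next lemma converts paths into a mixing bound by standard arguments.

**Lemma 2.** *Given any path $\Gamma(d)$ from each $d$ to $d^*$, put*
$$H=\sum_d\pi(d)\sum_{e\in\Gamma(d)}\frac1{Q(e)}.$$
*Then $t_{\rm mix}\le16H+1$.*

**Proof.** Let $\tau$ be the hitting time of $d^*$. We use two facts about finite irreducible reversible chains (Levin & Peres, 2017, Chapters 9 and 10).

First, starting from $d$, the expected number of visits to $d$ before $\tau$ is $\pi(d)$ times the effective resistance between $d$ and $d^*$, with conductances $Q$. No other start gives more visits, and effective resistance is at most the resistance of any path. Hence $\mathbb E_x\tau\le H$ for every start $x$.

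Second, for an aperiodic chain,
$$\sum_{s\ge0}\left(\frac{P^s(d^*,d^*)}{\pi(d^*)}-1\right)=\mathbb E_\pi\tau\le H.$$
Laziness makes the eigenvalues nonnegative, so the summands are nonnegative and nonincreasing. The summand with $s=2t$ is the $\chi^2$ divergence of $P^t(d^*,\cdot)$ from $\pi$. Therefore
$$4\,\|P^t(d^*,\cdot)-\pi\|_{\rm TV}^2\le \frac{H}{2t+1},$$
and this distance is at most $1/8$ for $t\ge8H$. Also $\Pr_x(\tau>8H)\le1/8$. The strong Markov property completes the proof. $\square$

**Proof of Theorem 1.** An addition divides the prior by at most $M^2$. A removal does not decrease it, because $\lambda\le M$. Hence $p(d)/p(d')\le M^{2m}$ for all $d'$ on $\Gamma(d)$.

An edge $e=(d',d'')$ of the path has $Q(e)\ge\min\{\pi(d'),\pi(d'')\}/(6M^2)$. Thus
$$\frac{\pi(d)}{Q(e)}\le6M^{2m+2}\left(\frac{L(d)}{L(d')}+\frac{L(d)}{L(d'')}\right).\tag{1}$$
By Lemma 1, the right side has expectation $12M^{2m+2}$. There are at most $e\,M!$ paths, each with at most $(m+1)M$ edges. Lemma 2 now gives the result, since $16\cdot12e+1<600$. $\square$

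## Appendix B. Proof of Theorem 2

Put $g=n\gamma\Delta^2$ and $\xi=c_1M\log(nM/\delta)$, where $c_1$ is a sufficiently large absolute constant. In particular, $|\Omega|\le e^\xi$, and $p(d)\ge e^{-\xi}$ when $1\le\lambda\le M$. Take $c$ large enough that $g\ge100\xi$.

Let $\mathcal G$ be the set of lists beginning with $d^*$. For $d\notin\mathcal G$, let $j$ be the first position at which $d$ fails to agree with $d^*$. Let $d^+$ be the result of putting $a_j$ at position $j$. This takes one addition or one relocation.

**Lemma 3.** *With probability at least $1-\delta$ over the labels,*
$$\log\frac{L(d^+)}{L(d)}\ge\frac g4-\xi\quad\text{for all }d\notin\mathcal G,\qquad\quad\left|\log\frac{L(d)}{L(d')}\right|\le\xi\quad\text{for all }d,d'\in\mathcal G.$$

**Proof.** Let $h$ be binary entropy in nats. Let $F(A)=|A|\,h(\bar y_A)$, where $\bar y_A$ is the mean label on $A$, and let $F(\emptyset)=0$. The usual entropy bounds on binomial coefficients give
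$$e^{-F(A)}/(n+1)\le\beta(A)\le e^{-F(A)}.\tag{2}$$
Since $h''\le-4$, disjoint nonempty sets $A,A'$ satisfy
$$F(A\cup A')-F(A)-F(A')\ge\frac{2|A||A'|}{|A|+|A'|}\,(\bar y_A-\bar y_{A'})^2.\tag{3}$$

We use two events. The first is that, on each of the at most $2M^2$ sets in Definition 1, the mean label is within $\Delta/4$ of its expectation. By Hoeffding's inequality, this fails with probability at most $4M^2e^{-g/8}\le\delta/2$.

For the second, let $P_j$ be the true probability of the observed labels on $C_j$. Then $\mathbb E[L_d(C_j)/P_j]\le1$ and $P_j\le e^{-F(C_j)}$. Apply Markov's inequality, a union bound, and (2). With probability at least $1-\delta/2$, every $d$ and every $0\le j\le m$ satisfy
$$0\le F(C_j)-\sum_{\text{cells }A\text{ of }d}F(A\cap C_j)\le\log\frac{2(M+1)|\Omega|}{\delta}+(M+1)\log(n+1).\tag{4}$$

The partition of $d^+$ arises by splitting every cell of $d$ along $C_j$ and then merging the pieces inside $C_j$. By (3), no split increases the total of $F$.

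The $j$th cell of $d$ is $b\cap U_{j-1}$, where $b$ is its $j$th rule, or $b=[n]$ if the list has ended. This cell splits into $b\cap C_j$ and $b\cap U_j$. Both pieces have size at least $\gamma n$, and their mean labels differ by at least $\Delta/2$. So this split lowers the total of $F$ by at least $g/4$.

The cost of the merge is bounded by (4). Converting back through (2) proves the first claim. The second follows from (2) and from (4) with $j=0$. $\square$

**Proof of Theorem 2.** Fix labels satisfying Lemma 3. Iterating $d\mapsto d^+$ reaches $\mathcal G$, so
$$L(d')\le e^{-g/4+2\xi}L(d)\qquad\text{for all } d\in\mathcal G,\ d'\notin\mathcal G.\tag{5}$$
We also use a consequence of reversibility:
$$P^t(d,d')\le\pi(d')/\pi(d)\qquad\text{for all }t.\tag{6}$$

*Reaching $\mathcal G$.* In both parts, $\lambda\ge e^{-3\xi}$. The move $d\to d^+$ is therefore always accepted, and it raises $\log\pi$ by at least $g/4-5\xi\ge g/5$. Call it a good move. The range of $\log\pi$ is at most $R$, where $R=2n$ in part (a) and $R=2n+3M\xi$ in part (b).

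Let $T=\lceil c_2M^2(R/g+\log(1/\delta))\rceil$. Choose the absolute constant $c_2$ so that a Binomial$(T,1/(6M^2))$ variable exceeds $10R/g$ with probability at least $1-\delta/4$. This choice does not depend on $c_1$, so we may assume $T\le e^\xi$.

By (6), the probability that $\log\pi$ falls by more than $g/10$ between some two times up to $T$ is at most
$$T^2\,|\Omega|\,e^{-g/10}\le\delta/4.$$
Without such a fall, there can be at most $10R/g$ good moves. Outside $\mathcal G$, each step is a good move with probability at least $1/(6M^2)$. The chain therefore reaches $\mathcal G$ by time $T$ with probability at least $1-\delta/2$.

*Part (a).* Start at any $d\in\mathcal G$. By (5) and (6), the probability of being outside $\mathcal G$ at any given later time is at most $e^{-g/4+3\xi}\le\delta/2$. The strong Markov property proves (a).

*Part (b).* Now $\lambda=e^{-3\xi}$. At a list in $\mathcal G\setminus\{d^*\}$, removing the last rule raises $\log\pi$ by at least $2\xi$ and is always accepted. Together with the good moves, this gives $\pi(d)\le e^{-2\xi}\pi(d^*)$ for every $d\ne d^*$. By (6), a chain started at $d^*$ is within distance $2e^{-\xi}$ of $\pi$ at all times.

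From $\mathcal G$, any addition and any move leaving $\mathcal G$ is accepted with probability at most $e^{-2\xi}$. Removal of the last rule is proposed with probability at least $1/(6M)$. By Markov's inequality, the chain reaches $d^*$ within $100M^2$ further steps, except with probability at most $0.06+100M^2e^{-2\xi}$.

At time $T+100M^2$, the distance to $\pi$ is thus at most
$$\delta/2+0.06+100M^2e^{-2\xi}+2e^{-\xi}\le1/4.\qquad\square$$

## Appendix C. Proof of Theorem 3

**The designs.** Take disjoint blocks $Z_0,Z_1,Z_2,V_0,V_1,V_2,B_1,\dots,B_K$ of $N$ observations each, and $K$ further observations $S=\{s_1,\dots,s_K\}$. Write $Z=Z_0\cup Z_1\cup Z_2$ and $B=\bigcup_kB_k$. The antecedents are
$$\begin{aligned}
a_1&=Z_1\cup V_1\cup S,&\qquad a_2&=Z_2\cup V_1\cup V_2\cup B,\\
z&=Z,& u&=Z\cup V_0\cup B\cup S,\\
b_k&=Z\cup B_k,& b_k'&=Z\cup B_k\cup\{s_k\}\qquad(1\le k\le K).
\end{aligned}$$
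Under $d^*=(a_1,a_2)$, the blocks $Z_i$ and $V_i$ have probability $\theta_i$, each $B_k$ has probability $\theta_2$, and $S$ has probability $\theta_1$. This is the first design. The second is obtained by deleting the block $Z_1$.

In the first design, every set in Definition 1 contains a block, so the overlap is at least $N/n\ge1/M$. For large $K$, each $\mu_{1,b}$ is either at most $0.501$ or at least $0.665$. Each $\mu_{2,b}$ equals $\theta_0$. Hence $\Delta\ge0.04$.

We treat the swap chain on the first design and the relocation chain on the second together. By Hoeffding's inequality, two events hold with probability $1-o(1)$:

- every block's mean label is within $K^{-5/4}$ of its true probability;
- at least $K/3$ observations in $S$ have label $0$.

Fix such labels.

**The trap.** Let $\mathcal T$ be the set of lists in which:

- $z$ is first;
- $u$ and $a_1$ are present, in that order;
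- $a_2$ is absent or follows $a_1$;
- for every $k$, at least one of $b_k,b_k'$ precedes $u$.

Factor the likelihood as $L(d)=\Lambda(d)w(d)$, where $\Lambda(d)=L_d([n]\setminus S)$. Then $w(d)=\prod_kw_k$, where $w_k$ is the predictive probability of the label of $s_k$, given the block labels and those of $s_1,\dots,s_{k-1}$. If $s_k$ is alone in its cell, then $w_k=1/2$. If its cell contains blocks, all of probability $\theta_i$, then $w_k$ is $\theta_i+o(1)$ or $1-\theta_i+o(1)$, according to its label.

Every list in $\mathcal T$ puts $Z$ in one cell and the other blocks in separate cells. So $\Lambda(d)$ has a common value $\Lambda$ on $\mathcal T$.

**Lemma 4.** *If one move leads from $d\in\mathcal T$ to $d'\notin\mathcal T$, then $L(d')\le2^{-K/3}\Lambda$.*

**Proof.** For a collection of blocks with probabilities $\phi_1,\dots,\phi_t$ and mean $\bar\phi$, define its excess as
$$t\,h(\bar\phi)-\sum_ih(\phi_i)=\sum_i{\rm KL}(\phi_i\,\|\,\bar\phi).$$
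The excess is nonnegative and does not decrease when a block is added. For large $K$, direct evaluation gives the following bounds.

| Blocks | Excess |
|---|---|
| those in $Z$, in either design | $X_Z\in[1.3,\,1.41]$ |
| $Z_0,Z_2,B_k$ | at least $3h(2/3)-3h(0.002)>1.8$ |
| $V_1,B_1,\dots,B_K$ | at least ${\rm KL}(0.6\Vert0.997)>1.6$ |
| two with different probabilities | at least $0.398^2>0.15$ |

Let $X(d')$ be the total excess over the cells of $d'$. By (2) and the choice of labels, every list $d'$ satisfies
$$\log(\Lambda(d')/\Lambda)=-N\big(X(d')-X_Z+o(1)\big).\tag{7}$$
If $X(d')\ge X_Z+0.15$, the lemma follows from (7) and $w(d')\le1$. So assume $X(d')<X_Z+0.15\le1.56$.

*The set $Z$ is still a cell.* Consider the first rule of $d'$ other than $a_1$. It cannot be $u$, $b_k$ or $b_k'$, by the second row of the table. If it were $a_2$, then $a_2$ would be first, because one move cannot bring both true rules to the front. The third row excludes this. So that rule is $z$.

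In the first design, $a_1$ can become first only by swapping with $z$, which would put $z$ behind $u$. Hence $z$ is first. In the second design, $Z$ is disjoint from $a_1$. In both cases $Z$ is a cell. By the last row of the table, no other cell contains blocks with different probabilities.

*The rule $u$ is absent or follows $a_1$.* Since $V_1$ and $V_2$ are separated, $a_1$ is present and $a_2$ is absent or follows it. Whenever $u$ is present it captures $V_0$, so it captures no $B_k$. If $u$ preceded $a_1$, then for every $k$ one of $b_k,b_k'$ would precede $u$. This would put $d'$ in $\mathcal T$.

*The block partition is unchanged.* The move must have removed $u$, relocated $u$ or $a_1$, swapped $a_1$ with an earlier rule, or swapped $u$ with a later rule. In each case, every $b_k$ or $b_k'$ that preceded $u$ in $d$ is still present, and precedes $a_2$ if $a_2$ is present. So each $B_k$ is captured by $b_k$ or $b_k'$. The blocks $V_0,V_1,V_2$ lie in three other cells. Hence $\Lambda(d')=\Lambda$.

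Finally, each $s_k$ is captured by $a_1$ or $b_k'$. It lies with $V_1$, with $B_k$, or alone. If its label is $0$, then $w_k\le1/2$ in all three cases. Thus $w(d')\le2^{-K/3}$. $\square$

**Proof of Theorem 3.** Since $\rho\le M$, Lemma 4 bounds the probability of leaving $\mathcal T$ in one step from $d$ by
$$\min\{1,\,M2^{-K/3}/w(d)\}\le\sqrt M\,2^{-K/6}\,w(d)^{-1/2}.\tag{8}$$
We average this over $\pi(\cdot\mid\mathcal T)$, which is proportional to $p(d)w(d)$.

Call an index $k$ *double* if both $b_k$ and $b_k'$ precede $u$, and *single* otherwise. Interchanging the names $b_k$ and $b_k'$ preserves $\mathcal T$, the prior, and the set of double indices. These interchanges divide $\mathcal T$ into orbits of size $2^K$.

- At a single index, the two choices put $s_k$ with $V_0$ or with $B_k$. One gives $w_k\ge0.997$ and the other gives $w_k\le0.0025$.
- At a double index, one choice leaves $s_k$ alone and gives $w_k=1/2$.

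Let $r=\lceil K/\sqrt{\log K}\rceil$. On an orbit with at most $r$ double indices,
$$\sum_d\sqrt{w(d)}\le1.05^K\,2^r,\qquad\sum_dw(d)\ge0.997^K\,2^{-r}.$$
For large $K$, the posterior average of (8) on this orbit is therefore at most
$$\sqrt M\,2^{-K/6}\,(1.05/0.997)^K\,4^r\le0.95^K.$$

The other orbits have negligible mass. Their lists are longer than $K+3+r$, so their total prior mass is at most $M(\lambda/K)^r$ times the prior mass of length $K+3$. On the other hand, $\mathcal T$ contains $K!$ lists of length $K+3$ with $w\ge0.997^K$. They consist of $z$, then the better rule for each $k$ in any order, then $u$ and $a_1$. These make up a fraction at least $M^{-3}2^{-M}$ of all lists of that length. The other orbits thus have conditional posterior mass at most
$$M^4\,2^M\,0.997^{-K}(\lambda/K)^r\le e^{-K}.$$

It follows that $Q(\mathcal T,\mathcal T^c)/\pi(\mathcal T)\le0.96^K$. A chain started from $\pi(\cdot\mid\mathcal T)$ leaves $\mathcal T$ within $t$ steps with probability at most $t\cdot0.96^K$. So, from some start, it remains in $\mathcal T$ for $\lceil1.02^K\rceil$ steps with probability $1-o(1)$.

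It remains to check that $\mathcal T$ has little posterior mass. We have $X(d^*)=0$, so (7) gives $L(d^*)\ge e^{1.2N}\,0.39^K\Lambda$. Also $p(d^*)\ge e^{-\lambda}/(2M^2)$. Hence $\pi(\mathcal T)\le\Lambda/(p(d^*)L(d^*))=o(1)$, and the bound on $t_{\rm mix}$ follows. $\square$

## Appendix D. Proof of Theorem 4

Discard feature values of probability zero, and regard cells as subsets of the feature space. Let $f$ be the true label probability. Let $f_d$ be its average on each cell of $d$, and let $k(d)$ be the number of nonempty cells. Among functions constant on those cells, $f_d$ uniquely minimizes the expected log loss.

By Stirling's formula and the central limit theorem, a cell's marginal likelihood is $\Theta_P(n^{-1/2})$ times its likelihood at the value of $f_d$. Therefore
$$f_d=f_{d'}\quad\Longrightarrow\quad L(d)/L(d')=\Theta_P\big(n^{(k(d')-k(d))/2}\big).\tag{9}$$
If $f_{d'}$ has strictly smaller loss than $f_d$, the law of large numbers makes this ratio exponentially small in $n$.

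**Upper bound.** We may replace $d^*$ by a shortest list representing $f$. If that list is empty, only the final stage is needed, and (9) with Lemma 2 gives $t_{\rm mix}=O_P(1)$. Otherwise $C_m$ and $C_0$ are nonempty and $\theta_m\ne\theta_0$.

Modify stage $m$ in one case. If $a_m$ is present with an empty cell at the start of that stage, remove it and then add it at position $m$. The removal changes no cell.

Let $d'$ lie on the path from $d$, and take $W,D$ as in Lemma 1. The function equal to $f_d$ on $W\setminus D$ and to $f$ elsewhere is constant on the cells of $d'$. Its loss is smaller than that of $f_d$ unless it equals $f_d$. So either $f_{d'}$ has strictly smaller loss, or $f_{d'}=f_d$.

In the second case we claim that $k(d')\le k(d)+m-1$.

- Each of the first $m-1$ stages creates at most one nonempty cell.
- Stage $m$ creates none if $a_m$ already has a nonempty cell.
- Otherwise stage $m$ adds $a_m$ at position $m$, and all lists from then on represent $f$. These lists fall under the second case only if $f_d=f$. Then the list just before the addition also represents $f$. Since $\theta_m\ne\theta_0$, its cells that meet $C_m$ lie inside $C_m$. The addition empties at least one of them, so $k$ does not increase.
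- The final stage only merges cells.

Thus $L(d)/L(d')=O_P(n^{(m-1)/2})$ along every path. The state space is fixed, so (1) and Lemma 2 give the upper bound.

**Lower bound.** Use Demonstration 2 with uniformly distributed features. Let $d^*$ consist of the rows, with $\theta_1=\dots=\theta_m\ne\theta_0$. A list represents $f$ exactly when it contains all rows or all columns. Divide these lists into $\mathcal R$ and $\mathcal C$, according to which family is completed first.

If completion occurs at position $s$, then $k(d)=s+1$. Both classes attain the minimum $k=m+1$. By (9), each has posterior mass $\Theta_P(1)$.

Suppose that one move leads from $d\in\mathcal R$ to $d'\in\mathcal C$, and that $k(d),k(d')\le2m-1$. Then at least two columns are absent from $d$ or follow all its rows. Likewise, at least two rows are absent from $d'$ or follow all its columns. The move acts on at most one row and one column, because swapping two rows or two columns does not change the class.

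Choose one of those columns and one of those rows on which the move does not act. Both must be present in both lists, and their relative order is unchanged. Yet the row precedes the column in $d$ and follows it in $d'$, a contradiction.

So every edge between $\mathcal R$ and $\mathcal C$ has an endpoint with $k\ge2m$. By (9), its flow is $O_P(n^{-(m-1)/2})$. Edges to lists that do not represent $f$ have exponentially small flow.

One of the two classes has mass at most $1/2$. We apply to it the conductance bound, which states that $t_{\rm mix}\ge\pi(\mathcal S)/(4Q(\mathcal S,\mathcal S^c))$ whenever $\pi(\mathcal S)\le1/2$ (Levin & Peres, 2017, Chapter 7). This gives the order $n^{(m-1)/2}$.

If lengths are limited to $2m-2$, no edge joins the two classes. The same conductance bound is then exponential in $n$. $\square$

## References

Angelino, E., Larus-Stone, N., Alabi, D., Seltzer, M., & Rudin, C. (2018). Learning certifiably optimal rule lists for categorical data. *Journal of Machine Learning Research*, 18(234).

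Chang, H., & Kim, J. (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. Preprint.

Diaconis, P., & Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1(1).

Kim, J., & Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Letham, B., Rudin, C., McCormick, T. H., & Madigan, D. (2015). Interpretable classifiers using rules and Bayesian analysis: Building a better stroke prediction model. *Annals of Applied Statistics*, 9(3).

Levin, D. A., & Peres, Y. (2017). *Markov Chains and Mixing Times* (2nd ed.). American Mathematical Society.

Rivest, R. L. (1987). Learning decision lists. *Machine Learning*, 2.

Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J., & Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

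Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1(4).

Tan, Y. S., Ronen, O., Saarinen, T., & Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

Yang, H., Rudin, C., & Seltzer, M. (2016). Scalable Bayesian rule lists. arXiv:1602.08610.

Yang, Y., Wainwright, M. J., & Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44(6).
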